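# Constant-Period Trekking in Infrastructure-less Networks: Breaking the $\log^2 N$ Barrier for Periodic Sorting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trekking lets secondary users (SUs) who do not know their number settle on the best of $N$ channels: each SU checks a better channel and takes it if it is free. We ask how fast trekking can be when an SU knows only its present channel and the slot number modulo a constant. Such a rule is a sorting network of constant period, and the best time known for these networks, $O(\log^2N)$, dates from 1994. We construct a deterministic, collision-free rule that takes $(\log N)^{5/3}(\log\log N)^{O(1)}$ slots for every number of SUs and every initial placement. In a dynamic network, the same rule repairs any burst of arrivals and departures within this time, without a restart.

## I. INTRODUCTION

In opportunistic spectrum access (OSA) without infrastructure, SUs have to spread over the best channels although none of them knows how many others are active. Kumar, Darak, Hanawal and Yadav [1] showed that this number need not be estimated. In their *trekking* approach, an SU watches the next better channel and moves there if no SU holds it. Their bound on the settling time is quadratic in $N$. They also argued against algorithms that run in epochs, since a device that wakes up does not know how far the epoch has progressed.

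We study how fast trekking can be made without bringing back long epochs. An SU may watch any better channel, but its choice may depend only on its present channel and on the slot number modulo an absolute constant. A trekking step acts on two channels as a comparator, so such a rule is a sorting network of constant period. With an unrestricted slot counter, the AKS network [5] gives time $O(\log N)$. With constant period, the best time known to us is $O(\log^2N)$, due to Kutyłowski, Loryś, Oesterdiekhoff and Wanka [6].

There is a natural reason to expect $\log^2N$. Each channel belongs to $O(1)$ comparators, while there are $\log N$ scales of distance. At a typical scale only a $1/\log N$ fraction of the SUs can move at once, so halving the disordered region takes about $\log N$ slots. To do better, small batches of SUs must proceed to finer scales while the rest are still waiting. For this, each batch must represent the whole population very precisely.

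We produce such batches by moving residue classes of channels along a rapidly mixing track. The classes travel in pairs, one heavy and one light, and each kind serves to move the other. This transport can fail on an arbitrary input. We therefore cross certain scales slowly, and prove that one such crossing stops the failures. The contributions are as follows.

1. For static networks, we give a constant-period rule with settling time $(\log N)^{5/3}(\log\log N)^{O(1)}$.
2. The rule is a constant-period sorting network with the same time, which lowers the exponent in [6] from $2$ to $5/3$.
3. For dynamic networks, we bound the number of misplaced SUs by the number of recent arrivals and departures.

The results concern the trekking phase only. The constants are far too large for practice, and we do not reach the lower bound $\Omega(\log N)$.

Section II reviews earlier work and Section III gives the model. Sections IV and V treat static and dynamic networks. Section VI concludes.

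## II. LITERATURE REVIEW

Musical chairs [3] estimates the number of users and handles changes by restarting on a global clock. Trekking [1], [2] avoids the estimate. Fan et al. [4] obtain sublinear regret with asynchronous users. The coordination costs in these works are polynomial in $N$.

The balanced sorting network [8] has logarithmic period and takes time $O(\log^2N)$. For constant period, time $O(N^\epsilon)$ was obtained in [7] and $O(\log^2N)$ in [6]. Constant-period networks can merge two sorted lists in logarithmic time [9], [10]. For comparators drawn independently from a fixed distribution, Olesker-Taylor [12] obtains $O(N\log^2N)$ comparisons. Bierwirth, Doerr and Lengler [13] prove this optimal among static distance-unbiased rules. Our schedule is deterministic, so it lies outside that random model.

We borrow three ideas. Pipelining the layers of a network across the columns of an array comes from [6]. Comparing columns at geometrically decreasing shifts comes from the merging networks [9]–[11]. Placing well-spaced markers in a random word by a local rule uses distributed symmetry breaking [14], [15], in the spirit of [16].

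## III. NETWORK MODEL

There are $N$ channels and an unknown number $U\le N$ of SUs. As after the characterization phase of [1], the SUs hold distinct channels and agree on the ranking, with channel 1 the best. As in the sensing model of [2], an SU can detect within one slot whether another SU is transmitting on a channel.

A *comparator* $j\to i$, with $i<j$, has tail $j$, head $i$ and length $j-i$. The holder of $i$, if any, transmits there. The holder of $j$ senses $i$ and moves to it if it is free. A *layer* is a set of disjoint comparators. It takes one slot and causes no collision.

A schedule of *period* $p$ repeats $p$ layers forever, and one repetition is a *round*. Its trekking time $T_{TR}$ is the number of slots after which the SUs hold channels $1,\dots,U$, for every $U$ and every initial placement. By the zero-one principle [17], this is also its sorting time.

We regard all channels $i\le0$ as held and all $i>N$ as free, and build schedules on $\mathbb Z$. Comparators with an end outside $1,\dots,N$ never act and can be deleted. The *dirty interval* runs from the first free channel to the last held one. We use three standard facts.

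- **(F1)** Comparators preserve inclusion between configurations and do not increase their Hamming distance.
- **(F2)** The dirty interval never grows, and longer comparators do nothing.
- **(F3)** Odd-even transposition, which alternates the layers $\{2i\to2i-1\}$ and $\{2i+1\to2i\}$, clears a dirty interval of length $\ell$ in $O(\ell)$ slots.

We assume that $N$ is large. Table I lists the parameters, and $\tilde O$ hides powers of $\log K$.

**TABLE I: Notations and Definitions**

| Notation | Definition | Role |
|---|---|---|
| $K$ | $\lceil\log_2N\rceil$ | Number of scales |
| $P$ | $\lceil K^{1/3}\rceil$ | Mixing precision in bits |
| $\kappa$ | $\lceil(\log_2K)^2\rceil$ | Slack factor |
| $B$ | $2^{P\kappa}$ | Bound on the track size |
| $R$ | $\lceil K^{2/3}\rceil$ | Spacing of slow zones, in scales |
| $Z$ | $\lceil50\log_3B\rceil$ | Width of a slow zone, in scales |

## IV. OSA IN STATIC NETWORK

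### A. Periodic Trekking Algorithm

The building block is a *carousel*. It has a size parameter $n$, a station length $\Lambda=\lceil C_0\log n\rceil$ for a large constant $C_0$, a track and a guest schedule.

**Track.** A track is a directed multigraph whose vertices are *gates* and whose edges are *lanes*. At each gate the in-degree and out-degree are equal and even. Each lane is a sequence of between $2\Lambda$ and $48\Lambda$ *cells*. The first $\Lambda$ cells of the lanes leaving a gate form its *station*. All other cells are *waiting cells*.

**Columns.** Let $Q$ be twice the number of cells. Channel $kQ+c$, with $1\le c\le Q$, lies in row $k$ and column $c$. We identify a column with the set of its held rows. A *prefix* is a set $\langle z\rangle=\{k\in\mathbb Z:k\le z\}$. The *mass* of a column $X$ is the integer $z$ for which $|X\setminus\langle z\rangle|=|\langle z\rangle\setminus X|$.

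Each column is named as the *heavy* column $X$ or the *light* column $Y$ of one cell. In each round, every pair $(X,Y)$ advances one cell, with incoming and outgoing lanes matched arbitrarily at each gate. Pairs that enter a station together form a *batch*.

**Exchange.** An exchange with shift $s\ge2$ between a heavy column $X$ and a light column $Y$ applies the comparators from row $k+s$ of $X$ to row $k$ of $Y$, for all $k$. It then swaps the two names. In terms of the names,
$$
(X,Y)\mapsto\big((X-s)\cup Y,\ (Y+s)\cap X\big).\tag{1}
$$
Equivalently, $X$ shifts down by $s$, $Y$ shifts up by $s$, and comparators then act from row $k+s$ of $Y$ to row $k$ of $X$. If $Y\subseteq X-s$, these last comparators do nothing, and the columns have changed places. Shifts are 2 unless stated otherwise.

**Fold.** A fold with shift $s$ applies the same comparators without swapping the names:
$$
(X,Y)\mapsto\big(X\cap(Y+s),\ Y\cup(X-s)\big).\tag{2}
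$$

> **Subroutine 1: Station** (spread over $\Lambda$ rounds)
>
> 1. Sort the heavy columns of the batch together, ordering entries by row and then by lane. Do the same for the light columns.
> 2. For $j=\lceil\log_3n\rceil,\dots,1$: fold each pair with shift $3^j$ if its lane uses $j$. Immediately afterwards, in every lane, exchange the two columns of the pair.
> 3. Sort again as in step 1.

A *full* lane uses every $j$, and an *idle* lane uses none. A *partial* lane uses all $j$ except those in the *slow zones* $[iR,iR+Z)$, $i\ge0$. At each gate, a fraction $\delta$ of the outgoing lanes is full and a fraction $\beta$ is idle.

**Guest.** A layer is *$Q$-separated* if no column contains both a tail and a head. The guest is a constant-period schedule with $Q$-separated layers. Each round of the carousel includes one round of its guest, as described in Lemma 2.

> **Algorithm 1: Periodic Trekking**
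>
> 1. Build the *inner carousel* with $n=B^2$ and the track of Lemma 1(a). All its lanes are full. Its guest is odd-even transposition. Let $Q_{in}$ be its number of columns.
> 2. Build the *outer carousel* with $n=N$ and the track of Lemma 1(b), whose mixing time is $r\Lambda$. Set
> $$\beta=2^{-\lfloor P/(100r)\rfloor},\qquad\delta=1/(2\cdot10^6\kappa r).$$
> Replace each lane by $2Q_{in}/(\beta\delta)$ parallel copies, in the stated proportions. The guest is the inner carousel.
> 3. Repeat the round of the outer carousel forever.

The outer $Q$ is a multiple of $Q_{in}$, so the inner carousel is a valid guest by Lemma 2. Also $1/\beta\le Q\le2^{O(P\log K\log^*K)}\le B\le N$.

### B. Analysis of Periodic Trekking Algorithm

**Definition 1.** The *backward walk* moves from a cell to the preceding cell of its lane. From the first cell of a lane, it moves to the last cell of a uniformly random lane entering that gate. A track has *error* $\epsilon$ at time $D$ if the laws of the walk after $D$ steps from any two cells are within total variation distance $\epsilon$.

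The uniform law is stationary, and the error at time $kD$ is at most $\epsilon^k$. We always take $D=r\Lambda$ with an integer $r\ge48$. Replicating all lanes equally then preserves the error bound, and makes the degrees even when needed.

**Lemma 1.**

(a) *There is a track with $O(\Lambda^2)$ cells and error $1/10$ at time $O(\Lambda)$.*

(b) *For large $P\le\Lambda$, there is a track with $\Lambda^{O(P\log^*P)}$ cells and error $2^{-P}$ at time $O(\Lambda\log^*P)$.*

**Proof:** Let $\lambda$ be even. Consider two clocks, each advancing by independent uniform *letters* from $\{\lambda+1,\dots,4\lambda\}$. Advance the lagging clock until they differ by at most $2\lambda$. The next letters can then be coupled to make the clocks equal with probability at least $1/3$. A failed attempt costs $O(1)$ letters. This proves (a), using $\lambda=2\Lambda$, one gate, and one loop of each length.

For (b), let $\lambda=2\lceil\Lambda/P\rceil$. The *identifier* of a position in a word is the string of parities of the next $10P$ letters. We use the following consequence of [15], applied to the $P$-th power of a path. If identifiers are distinct and come from a range of size $I$, a deterministic rule of radius $O(P\log^*I)$ selects a maximal set of positions with pairwise distances greater than $P$.

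The *view* of a position consists of the letters within distance $\rho$. Choose $10P\le\rho=O(P\log^*P)$ so that the view determines all selections within distance $4P$. A view is *bad* if two identifiers in it coincide. Fix a large constant $C$. A view is *safe* if, when it is extended backwards by independent letters, the probability that it or one of the next $C\rho$ views is bad is at most $2^{-3P}$.

In a random word, two given identifiers agree with probability $2^{-10P}$. So a bad view occurs among $C\rho+1$ consecutive positions with probability at most $2^{-9P}$. By Markov's inequality, a random view is unsafe with probability at most $2^{-6P}$.

Take a cyclic de Bruijn word containing each word of length $4\rho$ once. A *regular marker* is a selected position whose view is not bad. Regular markers are more than $P$ apart. Add *irregular markers* until the set is maximal with this property. Each irregular marker is within distance $P$ of a bad view.

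The stretch between consecutive markers has between $P+1$ and $2P+1$ letters. It becomes a lane whose length is their sum. Merge regular markers with the same view into one gate. These gates have equal size, greater than $2^{4P}$. Irregular markers occupy at most a $3P2^{-9P}$ fraction of the positions, and safe regular markers at least $1/(3P)$. We can therefore distribute the irregular markers among the safe gates so that they form at most a $2^{-3P}$ fraction of each.

At a gate, the walk picks a uniform member and goes to the preceding marker. Except with probability $2^{-3P}$, this member is regular, and the $2P+1$ letters before its view are then uniform. Thus the walk follows the selected positions of a word extended backwards by independent letters. If the next selected position has a bad view, the walk reaches an irregular marker, and hence a safe gate. Otherwise, within $3\rho$ letters its view consists entirely of new letters, and is safe except with probability $O(P)2^{-6P}$.

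So any two walks reach safe gates within $O(\rho\lambda)$ steps, except with these small probabilities. Once the letters in their views are used up, couple their clocks with $O(P)$ attempts. Then give both words the same $3\rho$ letters. This takes at most $C\rho$ letters in each word. If no bad view occurs, the walks visit the same gate at the same time. The total failure probability is below $2^{-P}$, and $\rho\lambda=O(\Lambda\log^*P)$. ∎

**Lemma 2.** *If $Q\le n$, a round of a carousel can be realized by $O(1)$ layers, all $Q$-separated, in which every comparator not belonging to the guest is longer than $Q$. The round performs one step of each station and advances every pair. In terms of the names, it has only two side effects:*

- *Drift: heavy columns shift down and light columns shift up by $O(1)$ rows. The sorters follow this drift.*
- *Leaks: an element passes from a light column to the same or a lower row of a heavy column. At least one of these columns is in a waiting cell.*

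**Proof:** Any two names can be swapped by $O(1)$ exchanges, each involving a column of a waiting pair borrowed for the purpose. Indeed, the permitted exchanges connect the four names, so they generate all their permutations. Every permutation is a product of two involutions, and at least half the pairs are waiting. By treating a constant fraction of the swaps at a time, we can permute the names arbitrarily in $O(1)$ layers. This gives the advance and restores the layout after each round. By (1), the side effects are drift and leaks.

For a guest layer, split its tail columns into four groups of size at most $\lceil Q/4\rceil$, and likewise its head columns. For each pair of groups, place waiting light columns on the tails and waiting heavy columns on the heads. Then apply the guest comparators between those groups. Their moves are leaks.

For a sorter, sort blocks of $8n$ rows, and then blocks displaced by $4n$ rows. This sorts any input that is dirty in at most $4n$ consecutive rows. Within a block, group consecutive entries in twos. Run the AKS network [5], of depth $O(\log n)$, on the groups, replacing each comparator by odd-even transposition sort on its four entries. This sorts the block [17, Sec. 5.3.4]. Every comparator joins an odd lane to an even lane, so splitting layers by direction makes them $Q$-separated.

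Two successive exchanges with a waiting column can shift a column by any prescribed amount of at least 4. Use them so that, at step $i$ of a station, every column has drifted by $d_0i$ or $d_0i+2$ rows, for a constant $d_0$. Arrange that the sorter's head columns are displaced two rows below its tail columns. Translate each sorter comparator along with its columns. It now spans at least two rows, as does every fold and exchange, so it is longer than $Q$. ∎

From now on, time is counted in rounds.

**Definition 2.** The *height* $M(t)$ is the least $b-a$ such that every column lies between $\langle a\rangle$ and $\langle b\rangle$. The *record* $(x,y)$ of a batch consists of the mean masses of its heavy and light columns on entry. Its *width* is $x-y$ and its *midpoint* is $(x+y)/2$. Each pair carries its batch's record until the next gate.

The height never increases. Each statement below has a mirror image, obtained by reversing the rows and interchanging held with free and heavy with light.

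**Lemma 3.** *Let a batch with record $(x,y)$ enter a station while all columns lie between $\langle a\rangle$ and $\langle b\rangle$, with $M=b-a\le n$. The following hold up to additive errors $O(\Lambda)$.*

(a) *Each heavy output of a sorter contains the prefix of its mean input mass. Each light output is contained in the corresponding prefix.*

(b) *Suppose a sorter's heavy inputs have on average $e$ elements above row $z$, and all leaks into it land at rows at most $z$. Then its outputs lie in $\langle z+e\rangle$.*

(c) *From the end of the first sort until the next gate, $Y\subseteq\langle b-(b-y)/4\rangle$.*

(d) *There are $x',y'$ with $x'-y'\ge\beta(x-y)^+$ such that, while waiting, every pair of the batch satisfies $X\supseteq\langle x'\rangle$ and $Y\subseteq\langle y'\rangle$.*

(e) *If $m=3^{iR}$ and $M<3^Zm$, then also*
$$x'\ge x-\delta M-m,\quad y'\le y+\delta M+m,\quad x'-y'\ge(1-\delta)(x-y)^+-m.$$

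(f) *Suppose no leak occurs and $w=x-y\ge-O(\Lambda)$. After the first sort, heavy columns stay between the midpoint and $x$, and light columns between $y$ and the midpoint, except between a fold and its exchange. Each pair leaves as two prefixes with the same midpoint. Its width is at most $(1-\delta)w$, and at most $\beta w+3^{iR+Z}$ if $w\le3^{(i+1)R}$.*

**Proof:** Leaks only add to heavy columns and remove from light ones, so (F1) gives (a). For (b), add $\langle z+O(\Lambda)\rangle$ to every input. This initial segment stays held and covers all leaks. The leak-free output for the enlarged input therefore contains the true output.

For (c), suppose $Y\subseteq\langle b-d\rangle$. Since $X\subseteq\langle b\rangle$, equations (1) and (2) show that a fold and its exchange replace $d$ by at least
$$\max(d-s,\min(d,s))-2.$$
This map is monotone and 1-Lipschitz, so errors only add. Apart from errors, shifts $s\ge d$ leave $d$ unchanged. The first shift $s<d$ leaves $\max(d-s,s)$, and the later shifts sum to at most $s/2$. The result is at least $\max(d-3s/2,s/2)\ge d/4$. Sorting and waiting preserve the bound.

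For (d), let $x',y'$ be the mean masses entering the second sort, and apply (a). In an idle lane, the heavy mass exceeds the light mass by at least $x-y$. In every lane, the last exchange of the pair gives $Y\subseteq X+2$.

For (e), folds with shift at least $M$ do nothing. The remaining shifts in a partial lane sum to at most $m/2$. After a fold and its exchange, the heavy column contains the old $X-s$, and the light column lies in the old $Y+s$. The masses in full lanes stay in $[a,b]$. Averaging over lanes gives the claims.

For (f), a fold and its exchange take prefixes to prefixes and preserve their sum. They take the width to within 4 of $|\min(w,2s-w)|$. This function is 1-Lipschitz, is at most $|w|$, and maps $[0,3s]$ into $[0,s]$. Full lanes therefore end with width $O(\Lambda)$. If $w\le3^{(i+1)R}$, partial lanes end with width at most $3^{iR+Z}+O(\Lambda)$. The second sort averages the lanes. ∎

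A record is an average over the arriving pairs. Hence the bounds of Lemma 3 can be iterated along the backward walk, which passes at most $r$ gates in $D$ rounds. We call this *tracing back*. We start the analysis at time $2D$. By (d), every pair then has a record of width at least $-O(\Lambda)$.

The next lemma gives steady progress in both carousels, whatever leaks occur.

**Lemma 4.** *There is $A=2^{O(r)}\Lambda/\delta$ such that $A\le M(t)\le n$ implies*
$$M(t+6D)\le(1-2^{-O(r)}\delta)M(t).$$

**Proof:** Let $a,b,M$ refer to time $t$. At time $t+D$ all records lie in $[a,b]$. By symmetry, assume that their average $y$ is at most $a+0.6M$.

By Lemma 3(c), the value $b-y$ of a batch is at least a quarter of its average over the arriving records, less $O(\Lambda)$. Tracing back with mixing error at most $0.1$ gives
$$b-y\ge0.3\cdot4^{-5r}M-O(\Lambda)$$
for every record during $[t+2D,t+6D]$. Thus, during $[t+3D,t+6D]$, every light column lies in $\langle b-d\rangle$, where $d=4^{-5r-2}M$. This includes columns in the first sorter, which are bounded by its inputs.

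Compare a batch entering after $t+3D$ with a leak-free batch whose pairs all start as $(\langle b\rangle,\langle b-d\rangle)$. The latter's heavy columns contain $\langle b-d\rangle$ whenever a leak can occur. By (F1), it therefore contains the true batch throughout the station.

By Lemma 3(f), the true outputs lie in $\langle b-\delta d/2+O(\Lambda)\rangle$. Later leaks land below this level. Two lane lengths later, the bound holds for all columns. ∎

Lemmas 5–7 concern the outer carousel. Put $D_*=100\kappa D$. In $D_*$ rounds the mixing error is at most $B^{-100}$, and the walk passes at most $r_*=100\kappa r$ gates. Our parameters satisfy
$$\beta^{r_*}\ge1/B,\qquad\delta r_*=1/20000.$$
All times considered are below $K^2$, so accumulated additive errors are below $B$.

Let $W(t)$ be the average of $(x-y)^+$ over all cells, and let $V=W+B^2$. Tracing back Lemma 3(d) gives
$$
V(t+s)\ge B^{-j}V(t)\qquad(j\ge1\text{ an integer},\ 0\le s\le jD_*).\tag{3}
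$$
We next show that the height is eventually controlled by the widths. This prevents the process from jumping over a slow zone.

**Lemma 5.** *There is $T_0=\tilde O(K^2/P)$ such that $M(t)\le B^{14}V(t)$ for $t\ge T_0$.*

**Proof:** We show that
$$
M(t+5D_*)\le B^{-97}M(t)+B^{13}V(t+5D_*).\tag{4}
$$
By (3), in $5D_*$ rounds the ratio $M/V$ then becomes at most $B^{-92}M/V+B^{13}$. It is initially at most $N$, so the lemma follows.

Write $M=M(t)$ and $V=V(t+5D_*)$. By (3), every recorded width during $[t,t+5D_*]$ is at most $B^6V$.

Consider one pair's passage through the waiting cells of a lane. Its mass difference starts at no less than $-O(\Lambda)$. It increases with every leak involving the pair and decreases only by drift. At the next gate it is at most $Q(B^6V+O(\Lambda))$, since all other arriving differences are at least $-O(\Lambda)$. At most $B^2$ passages meet $[t,t+3D_*]$, and every leak involves a waiting pair. Hence at most $J=B^{10}V$ leaks occur in that interval.

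Run the named columns from time $t$ with all leaks suppressed. By (F1), this run stays within Hamming distance $2J$ of the true one. Tracing back Lemma 3(f), its recorded midpoints during $[t+2D_*,t+3D_*]$ are within $B^{-100}M+B$ of a common value $c$. Its recorded widths are at most $3J$. So at time $t+3D_*$, its columns lie between the prefixes of $c\pm(B^{-100}M+2J)$.

The true configuration is therefore within Hamming distance
$$S=B^{-98}M+B^{12}V$$
of the sorted configuration whose columns all equal $\langle c\rangle$. By (F1), it remains so.

We turn this into a height bound, omitting $O(\Lambda)$ terms. By Lemma 3(a), after $D$ more rounds all waiting light columns lie in $\langle c+S\rangle$. Only these can leak into stations. By Lemma 3(a,b), later batches lie in $\langle c+2S\rangle$ from their first sort to the end of the station. After another $D$ rounds, this bound covers every light column, and hence every leak. After $2D$ further rounds it covers all columns. The mirror argument gives the lower bound $\langle c-2S\rangle$, which proves (4). ∎

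**Lemma 6.** *Suppose $M(T_0)\ge3^{2R}$. There is a time $t_0$, with $T_0\le t_0\le T_0+\tilde O(KR)$, at which all recorded widths are at least $M(t_0)/2$, and such that no leak occurs during $[t_0,t_0+5D_*]$.*

**Proof:** Let $m=3^{iR}$ be largest with $3^Zm\le M(T_0)$. By Lemma 4, the height falls below $3^Zm$ within $\tilde O(KR)$ rounds. At the first such time, Lemma 5 and (3), applied to the preceding round, give
$$W\ge B^{-16}3^Zm\ge B^{-16}M.$$
Lemma 3(e) applies from then on.

Set $\epsilon=1/100$ and $\eta=1/1000$, and divide time into stages of length $5D_*$. Suppose $W\ge B^{10}m$ at the start $t$ of a stage. By Lemma 3(e), $W$ loses at most a fraction $\eta$ over any part of the stage. Also $W(t+D)\le M(t)$, so $W(t)\le2M(t)$.

We show that each stage either yields $t_0$ or multiplies $W/M$ by at least $1+\epsilon/2$. There can be at most $40\epsilon^{-1}\ln B$ stages of the latter kind. During them, $W$ falls by a factor at most $B^8$. Since $3^Z\ge B^{50}$, the assumption $W\ge B^{10}m$ persists. These stages take $\tilde O(KP)$ rounds.

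Let $a,b,M$ refer to time $t$, and let $\bar x,\bar y$ be the average records at time $t+D$. Tracing back Lemma 3(e), all records during $[t+2D_*,t+8D_*]$ satisfy
$$
x,x'\ge\bar x-\eta M,\qquad y,y'\le\bar y+\eta M.\tag{5}
$$

*Case 1: $\bar x>b-12\epsilon M$ and $\bar y<a+12\epsilon M$.* During $[t+3D_*,t+8D_*]$, waiting pairs satisfy
$$X\supseteq\langle b-0.13M\rangle,\qquad Y\subseteq\langle a+0.13M\rangle.$$
By Lemma 3(c) and its mirror image, all pairs satisfy
$$X\supseteq\langle a+0.21M\rangle,\qquad Y\subseteq\langle b-0.21M\rangle.$$
Every leak involves a waiting column, so none is possible. Take $t_0=t+3D_*$.

*Case 2: otherwise.* By symmetry, assume $\bar x\le b-12\epsilon M$. If $W(t+3D_*)\ge W(t+D)+\epsilon M$, then $W$ grows over the stage by a factor at least $(1-\eta)^2(1+\epsilon)$, which suffices.

If not, (5) shows that the average $x$ at time $t+3D_*$ is at most $\bar x+(\epsilon+2\eta)M$. Put
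$$z=\max\big(\bar x,\ b-(b-\bar y)/4\big)+\eta M\le b-(3\epsilon-2\eta)M.$$
By Lemma 3(c), all light columns lie in $\langle z\rangle$ from time $t+2D_*+D$ to the end of the stage.

For a batch entering in this interval, let $e$ be its mean number of heavy elements above $z$. Its heavy inputs contain $\langle\bar x-\eta M\rangle$, so $e\le x-\bar x+\eta M$. The average $e$ over cells at time $t+3D_*$ is thus at most $(\epsilon+3\eta)M$.

By Lemma 3(b), the batch lies in $\langle z+e+O(\Lambda)\rangle$ from its first sort until the next gate. So each new $e$ is at most the average of the arriving values, plus $O(\Lambda)$. Tracing back gives $e\le(\epsilon+4\eta)M$ from time $t+4D_*$ on. At the end of the stage, all columns lie in
$$\langle z+(\epsilon+5\eta)M\rangle\subseteq\langle b-\epsilon M\rangle.$$
Hence $W/M$ grows by a factor at least $(1-\eta)/(1-\epsilon)$. ∎

**Lemma 7.** *The height falls below $3^{2R}$ within $\tilde O(K^2/P+K^2P/R)$ rounds after $t_0$.*

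**Proof:** We first show that no leak occurs after $t_0$ while $M\ge3^{2R}$. Suppose the first one occurs at time $t$. Put $k=\lfloor(t-t_0)/D_*\rfloor\ge5$ and $M_0=M(t_0)$. By Lemma 3(f), the midpoints recorded during $[t-D,t]$ lie within
$$E=B^{-100(k-1)}M_0+B$$
of a common value $c$.

Let $w$ be a width carried at a time $t'$ in this interval. Tracing Lemma 3(d) back to $t_0$ gives $w\ge B^{-k-1}M_0/2-B$. No width exceeds $QW$, so tracing back only $D_*$ rounds also gives
$$w\ge B^{-1}(1-QB^{-100})W(t'-D_*)-B\ge B^{10}.$$
The last inequality uses Lemma 5 and $M\ge3^{2R}$. Together these bounds give $w\ge B^5E$.

Since $\beta\ge1/B$, waiting pairs satisfy $X\supseteq\langle c+B^2E\rangle$ and $Y\subseteq\langle c-B^2E\rangle$. By Lemma 3(f), all pairs satisfy $X\supseteq\langle c-2E\rangle$ and $Y\subseteq\langle c+2E\rangle$ whenever a leak could occur. This excludes the supposed leak.

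Thus Lemma 3(f) applies throughout, and every record is replaced within $D$ rounds. The largest width falls from $3^{(i+1)R}$ to $3^{iR+Z+1}$ in $O(DR/\log(1/\beta))$ rounds. It then falls to $3^{iR}$ in $O(DZ/\delta)$ rounds. Summing over the $O(K/R)$ values $i\ge1$ gives the stated time. Once all widths are at most $3^R$, Lemma 5 gives $M<3^{2R}$. ∎

It remains to pass control from a carousel to its guest.

**Lemma 8.** *Suppose the dirty interval has length at most $AQ$, and the guest alone reduces any such interval to length $Q/4$ in $T_g$ rounds. After $O(AT_g\log(AQ))$ rounds of the carousel, only guest comparators act.*

**Proof:** Call channel $i$ *wrong* if it is held and $i>U$, or free and $i\le U$. Let
$$\Phi=\sum_{i\text{ wrong}}\big(|i-U-\tfrac12|-Q/4\big)^+.$$
No move increases $\Phi$, and a move longer than $Q$ decreases it by at least $Q/2$.

Suppose $J$ non-guest moves occur in $T_g$ rounds. The new potential satisfies $\Phi'\le\Phi-JQ/2$. By (F1), the new configuration is within distance $2J$ of the guest-only outcome, whose potential is zero. Hence $\Phi'\le2JAQ$. Combining the two bounds gives
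$$\Phi'\le\frac{4A}{4A+1}\Phi.$$
Initially $\Phi\le(AQ)^2$, and positive values of $\Phi$ are at least $1/4$. So $\Phi$ vanishes in the stated time. The dirty interval is then shorter than $Q$, and (F2) applies. ∎

**Theorem 1.** *There is an absolute constant $p$ such that, for every $N\ge16$, a deterministic collision-free schedule of period $p$ has*
$$T_{TR}=O\big((\log N)^{5/3}(\log\log N)^{O(1)}\big).$$
*Equivalently, a comparator network of period $p$ sorts every input of length $N$ in this time.*

**Proof:** Odd-even transposition handles bounded $N$. For large $N$, Algorithm 1 has constant period by two applications of Lemma 2.

By Lemmas 5–7, the outer height falls below $3^{2R}$ in
$$\tilde O(K^2/P+KR+K^2P/R)=\tilde O(K^{5/3})$$
rounds. By Lemma 4, another $\tilde O(KR)$ rounds reduce it to $A=\tilde O(K)$.

The dirty interval now has length at most $AQ\le B^2$. The inner carousel has $\Lambda_{in}=\tilde O(P)$, $Q_{in}=O(\Lambda_{in}^2)$, $r=O(1)$ and $\delta=1$. By Lemma 4, running alone it would reduce this interval to $Q/4$ in $\tilde O(P)$ rounds. By Lemma 8, it does run alone after $\tilde O(KP^2)=\tilde O(K^{5/3})$ rounds.

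Lemma 4 then reduces the inner height to $O(\Lambda_{in})$ in $O(\Lambda_{in}^2)$ rounds. By (F3), odd-even transposition alone would finish in $O(\Lambda_{in}^3)$ rounds. By Lemma 8, it takes over and finishes within $\tilde O(\Lambda_{in}^4)=\tilde O(K^{4/3})$ rounds. The zero-one principle gives the sorting statement. ∎

**Remark 1.** Every schedule needs at least $\log_2N$ slots. Going backwards in time, the set of channels from which a lone SU can reach channel 1 at most doubles in each slot.

**Remark 2.** In licensed spectrum, an SU is detectable only when its channel is vacant. If vacancy probabilities are at least $\theta$, one can repeat each layer over an observation window, as in [1]. With windows of $\lceil\theta^{-1}\ln(NT_{TR}/\gamma)\rceil$ slots, a union bound gives success probability at least $1-\gamma$. The period and the time in Theorem 1 are then measured in windows.

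## V. OSA IN DYNAMIC NETWORK

SUs may now leave without notice, or enter on a free channel, between any two slots. Algorithm 1 is unchanged. A newcomer needs only the ranking and the slot number modulo $p$.

**Theorem 2.** *At any slot $t\ge T_{TR}+p$, let $U_t$ SUs be present, and let $x_t$ be the number of arrivals and departures in the preceding $T_{TR}+p$ slots. At most $x_t$ SUs are outside the top $U_t$ channels.*

**Proof:** Start from the first round boundary in this interval, and compare with the run in which no further arrival or departure occurs. By Theorem 1, that run is sorted at slot $t$. By (F1), the true configuration is within Hamming distance $x_t$ of it. The two populations differ by at most $x_t$, so the true configuration is within distance $2x_t$ of its own sorted version. That distance is twice the number of SUs outside the top $U_t$ channels. ∎

The bound holds for every sequence of events, including one chosen with full knowledge of the configuration.

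## VI. CONCLUSIONS AND FUTURE WORKS

Trekking can settle an unknown number of SUs in $(\log N)^{5/3+o(1)}$ slots with a schedule of constant period. In particular, the $O(\log^2N)$ time for constant-period sorting is not optimal. Whether $O(\log N)$ is achievable remains open. Our construction also needs reliable comparators, and we do not know whether a schedule of constant period in slots can match it when primary users randomly prevent sensing.
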